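# The Oracle Property for Aggregated Intersection Bounds Beyond the $N^{-1/4}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregated intersection bound is the covariate average of a minimum of regression functions. Semenova (2023) shows that it can be estimated as if the minimizer were known. Her theorem requires a finite index set, a unique minimizer, a margin condition and a first stage faster than $N^{-1/4}$. This paper replaces the first three requirements by one weaker condition: a one-sided Taylor expansion of the bound under a constant shift of the regression functions. When the expansion has order above two, a corrected score retains the oracle property with first stages slower than $N^{-1/4}$, approaching $N^{-1/6}$. A matching lower bound gives the exact threshold and the minimax exponent in Hölder models. For a conditional treatment effect with a Lipschitz density, the threshold rate is $N^{-3/16}$.

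## 1 Introduction

Covariates sharpen many bounds used in applied work, including bounds under sample selection, in the Roy model and on distributional effects. The sharp bound picks the binding constraint at each covariate value and then averages. It therefore has the same form as the welfare of the best treatment rule:
$$
\psi_0=\mathbb E\Big[\min_{t\in\mathcal T}\phi(t,\nu_0(X))\Big],\tag{1.1}
$$
where $\nu_0$ is a vector of unknown regression functions.

Theorem 1 of Semenova (2023) shows that the cross-fitted envelope score estimator of $\psi_0$ is asymptotically equivalent to an oracle that knows the binding constraint. The estimator's bias is of the order of the squared first-stage error, so that error must be $o(N^{-1/4})$. With $p$ covariates and Hölder smoothness $s$, this means $p/s<2$.

This paper works with the value of the shifted problem,
$$
G(u)=\mathbb E\Big[\min_{t\in\mathcal T}\phi(t,\nu_0(X)+u)\Big].
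$$
The margin condition makes $G$ linear near zero up to an error $O(\|u\|^2)$. I assume instead that $G$ is polynomial up to an error $O(\|u\|^{2+\beta})$, and only on a cone. For any index set, this holds when $\nu_0(X)$ has a compactly supported density of smoothness $\beta$. There are three results.

1. With $\beta=0$, the oracle property extends to infinite index sets and tied minimizers. This contains Semenova's theorem.
2. With $\beta>0$, a corrected score has the oracle property whenever $p/s<\kappa^*(\beta)$, where
$$
\kappa^*(\beta)=2+\inf_{q\in\{2,3,\dots\}}\frac{q+2\beta(q-1)^2}{(q-1)(q+\beta)}\in(2,4).\tag{1.2}
$$
The theorem is stated for generic learners, and Hölder smoothness is one way to verify its conditions.
3. If $p/s>\kappa^*(\beta)$, no estimator is uniformly root-$N$ consistent, even with two constraints. If $p/s>2$, no choice of first stage makes the uncorrected estimator uniformly root-$N$ consistent.

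Section 2 sets up the problem, and Section 3 defines the estimators. Section 4 states the assumptions and results. Section 5 treats Roy model bounds and Horowitz–Manski–Lee bounds. Appendix A contains the proofs.

### 1.1 Literature Review

**Bounds and optimal welfare.** The closest work is Semenova (2023) and its development for conditional linear programs by Khandamiryan and Semenova (2026). Special cases appear in Kallus (2022) and Levis et al. (2023). Ji, Lei and Spector (2023) obtain one-sided validity without rate conditions, but need such conditions for sharpness. Chen, Chen and Gao (2025) study welfare with a regular decision boundary and a uniform rate $o(N^{-1/4})$.

Ties are allowed by Luedtke and van der Laan (2016), Shi, Lu and Song (2020) and Whitehouse et al. (2026). The last paper uses softmax smoothing and, when the nonzero gaps have a bounded density, needs a mean-square rate $o(N^{-3/8})$. That norm is weaker than the uniform norm used here. In Hölder models, their condition amounts to $p/s<2/3$. None of these papers gives root-$N$ inference on $\psi_0$ for $p/s>2$ when the gaps have a positive density at zero.

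**Higher-order estimation and lower bounds.** Taylor corrections for smooth integral functionals, truncated across resolution levels, go back to Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). Fitting different factors on separate samples follows Newey and Robins (2018). Chernozhukov and Shi (2026) develop higher-order debiasing for smooth functionals, including a policy value smoothed at a given temperature. The target here is the unsmoothed value. Levy and van der Laan (2018) apply higher-order kernels to the distribution of the conditional treatment effect.

The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) and covariate designs of the type in Audibert and Tsybakov (2007). To my knowledge, the expansion condition, the threshold (1.2) and the minimax exponent are new.

## 2 Setup

The data $W_1,\dots,W_N$ are i.i.d. and include the covariates $X$. Let $\nu_0(x)\in\mathbb R^d$ and
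$$
\phi(t,v)=a_t'v+c_t,\qquad \Phi(v)=\min_{t\in\mathcal T}\phi(t,v),
$$
where $\{(a_t,c_t):t\in\mathcal T\}$ is a known compact set, possibly infinite. Then $\Phi$ is concave and Lipschitz, and $\psi_0=\mathbb E\,\Phi(\nu_0(X))$.

A signal vector $R(W,\xi)$, which may involve a nuisance parameter, satisfies $\mathbb E[R(W,\xi_0)\mid X]=\nu_0(X)$. The signal for constraint $t$ is $\rho(W,t,\xi)=\phi(t,R(W,\xi))$.

**Example 2.1 (Finite index set).** Take any model in Semenova (2023), where $\phi$ may be nonlinear. Relabel the vector of constraint values as $\nu_0$, and stack their signals into $R$. Then $\phi(t,v)=v_t$. Her bounded-derivative condition carries the first-stage rate over to the relabelled vector. Thus the affine form loses nothing when $\mathcal T$ is finite.

**Example 2.2 (Optimal welfare).** A fair coin assigns a treatment $D\in\{0,1\}$, and the outcome $Y$ is binary. With $R=(2D-1)(2Y-1)$, the function $\nu_0$ is the conditional average treatment effect. Optimal welfare equals $\mathbb EY(1)-\psi_0$ with $\Phi(v)=\min(v,0)$.

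Fix a tie-breaking vector $u_0\in\mathbb R^d$, which may be zero. Among the minimizers of $\phi(\cdot,\nu_0(x))$, let $t_0(x)$ be a measurable choice with the smallest $a_t'u_0$. The oracle estimator and its variance are
$$
\bar\psi=\frac1N\sum_{i=1}^N\rho(W_i,t_0(X_i),\xi_0),\qquad V_0=\operatorname{Var}\rho(W,t_0(X),\xi_0).
$$

Below, $\|\cdot\|$ is the maximum norm. The Hölder-$s$ norm bounds the derivatives up to order $\lceil s\rceil-1$, together with the Hölder constant of exponent $s-\lceil s\rceil+1$ of the highest ones. Hölder-$0$ means bounded.

## 3 Overview of Estimation and Inference

**Definition 1 (Cross-fitting).** Split the data into a fixed number of folds of comparable size. For each fold, divide the other observations into a training sample and $J\ge0$ auxiliary samples, all of size proportional to $N$. Compute $\widehat\nu$ and $\widehat\xi$ on the training sample. Each observation is evaluated with the fits belonging to its fold.

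**Definition 2 (Shifted envelope score).** Given $b=b_N>0$, let $\widehat t(x)$ minimize $\phi(\cdot,\widehat\nu(x)+bu_0)$. Let $\widehat\psi_1$ and $\widehat V$ be the sample mean and sample variance of $\rho(W_i,\widehat t(X_i),\widehat\xi)$.

For $u_0=0$ and $J=0$, this is Semenova's estimator, and it does not depend on $b$.

The second estimator smooths $\Phi$ and expands it around $\widehat\nu$. Given $\beta>0$, choose constants $\tau>0$ and $\eta\in(0,\beta/2)$, and set
$$
b=N^{-1/\tau},\qquad r_N=b^{1+\eta},\qquad J=\lceil\beta/\eta\rceil,\qquad z_\ell=2^{-\ell}r_N.\tag{3.1}
$$
Let $L=O(\log N)$ be the first $\ell$ with $z_\ell<b^{1+\beta/2}$.

Take a $C^\infty$ kernel $\mathcal K$ supported in $u_0+[-\frac12,\frac12]^d$ such that $\int\mathcal KP=P(0)$ for every polynomial $P$ of degree below $2+\beta$. A bump function times a suitable polynomial has this property. Put
$$
\Phi_b(v)=\int\mathcal K(u)\,\Phi(v+bu)\,du.
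$$

Let $\widetilde\nu^{(i)}_z$ be a learner of $\nu_0$, fitted on auxiliary sample $i$ and tuned to have bias of order $z$. Define
$$
f_{i,0}=\widehat\nu(X),\qquad f_{i,\ell}=\widetilde\nu^{(i)}_{z_\ell}(X)\ \ (0<\ell<L),\qquad f_{i,L}=R(W,\widehat\xi),
$$
and $\Delta_{i,\ell}=f_{i,\ell}-f_{i,\ell-1}$. The retained combinations of levels are
$$
\mathcal L_j=\Big\{(\ell_1,\dots,\ell_j)\in\{1,\dots,L\}^j:\ \prod_{i=1}^j(z_{\ell_i}/b)\ge b^\beta\Big\}.
$$

**Definition 3 (Corrected envelope score).** Let $\widehat\psi_2$ be the sample mean of
$$
\Phi_b(\widehat\nu)+\nabla\Phi_b(\widehat\nu)'\{R(W,\widehat\xi)-\widehat\nu\}
+\sum_{j=2}^J\frac1{j!}\sum_{\mathcal L_j}\nabla^j\Phi_b(\widehat\nu)[\Delta_{1,\ell_1},\dots,\Delta_{j,\ell_j}],\tag{3.2}
$$
where $\widehat\nu=\widehat\nu(X)$.

For either estimator, inference uses the usual normal interval with standard error $(\widehat V/N)^{1/2}$.

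## 4 Theoretical Results

### 4.1 Assumptions

Conditions on fitted objects are required on an event that depends only on the training sample and has probability tending to one. Suprema in $x$ are over the support of $X$.

**Assumption 4.1 (Small bias and moments).** Both $\xi_0$ and $\widehat\xi$ lie in a set $\Xi_N$ on which, uniformly,
$$
\sup_x\|\mathbb E[R(W,\xi)\mid X=x]-\nu_0(x)\|\le B_N=o(N^{-1/2}),
$$
$$
\mathbb E\|R(W,\xi)-R(W,\xi_0)\|^2\le\Lambda_N=o(1),\qquad \sup_x\mathbb E[\|R(W,\xi)\|^2\mid X=x]\le C.
$$

**Assumption 4.2 (Rate).** $\sup_x\|\widehat\nu(x)-\nu_0(x)\|\le r_N$.

**Assumption 4.3 (Expansion of order $2+\beta$).** Let $\beta\ge0$ and $\mathcal C_b=b(u_0+[-1,1]^d)$. There is a polynomial $Q$ of degree below $2+\beta$, with $Q(0)=0$ and coefficients bounded by $C$, such that
$$
\sup_{u\in\mathcal C_b}|G(u)-G(0)-Q(u)|\le Cb^{2+\beta}\qquad\text{for all }0<b\le1.
$$

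This assumption implies itself with any smaller $\beta\ge0$. The last assumption is needed only for the corrected score.

**Assumption 4.4 (Learners of complexity $\kappa$).** For $b^{1+\beta/2}\le z\le r_N$, conditionally on the training sample, each coordinate of each $\widetilde\nu_z=\widetilde\nu^{(i)}_z$ satisfies

1. $\sup_x|\mathbb E\widetilde\nu_z(x)-\nu_0(x)|\le Cz$;
2. $\sup_x\operatorname{Var}\widetilde\nu_z(x)\le C(z^2+z^{-\kappa}/N)$;
3. $\operatorname{Var}\int h\widetilde\nu_z\,dP_X\le CN^{-1}\int h^2\,dP_X$ for every $h\in L^2(P_X)$.

This describes a learner that uses about $z^{-\kappa}$ parameters to reach bias $z$. The best error rate it guarantees is $N^{-1/(2+\kappa)}$, which is slower than $N^{-1/4}$ when $\kappa>2$.

### 4.2 Discussion of Assumptions 4.3 and 4.4

**Lemma 4.1 (Sufficient conditions for the expansion).** Assumption 4.3 holds in each of the following cases.

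1. In Example 2.1, $\Pr\{0<\nu_{0t}(X)-\Phi(\nu_0(X))\le y\}\le Cy^{1+\beta}$ for all $t$ and $y>0$, and $u_0=(2,4,\dots,2d)$. If the minimizer is a.s. unique, one may take $u_0=0$.
2. The index set is arbitrary, $\nu_0(X)$ has a compactly supported Hölder-$\beta$ density on $\mathbb R^d$, and $u_0=0$.
3. $\Phi(v)=\min(v,0)$, the law of $\nu_0(X)$ has a Hölder-$\beta$ density on some interval $(-c,0)$, and $u_0=1$.

Semenova's margin assumption implies case 1 with $\beta=0$. Case 2 places no restriction on the number or spacing of the constraints. Case 3 allows an atom at zero and any distribution to its right, so the usual margin condition can fail for every exponent. In cases 2 and 3 the density may be positive at the kink, however large $\beta$ is.

The *Hölder model* consists of the following conditions, for some constant $C_0$.

- $X$ is supported in $[-3,3]^p$ and has a Lebesgue density bounded by $C_0$.
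- $\Pr(\|X-x\|\le h)\ge h^p/C_0$ for all $x$ in the support and $0<h\le1$.
- $\nu_0$ extends to a function on $\mathbb R^p$ with Hölder-$s$ norm at most $C_0$.
- $\|R(W,\xi)\|\le C_0$ for $\xi\in\Xi_N$.

The density of $X$ need not be smooth. Define
$$
\tau_q=2+\frac{1+2\beta}q+\kappa\Big(1-\frac1q\Big)\Big(1+\frac\beta q\Big),\qquad \tau^*=\sup_{q\in\{1,2,\dots\}}\tau_q .
$$
Note that $\tau^*\ge\max(3+2\beta,\,2+\kappa)$. The tuning constant will satisfy
$$
\tau>\max\{\tau^*,\ \kappa(1+\beta/2)\}.\tag{4.1}
$$

**Lemma 4.2 (Local polynomials).** Consider the Hölder model under Assumption 4.1, with $\widehat\xi$ fitted on half of the training sample. Let $\kappa=p/s$, let (4.1) hold, and let $(1+\eta)(2+\kappa)<\tau$. Then local polynomial estimators satisfy Assumptions 4.2 and 4.4 with the tuning (3.1).

### 4.3 Asymptotic Results

**Theorem 1 (Arbitrary index sets and ties).** Let Assumptions 4.1–4.3 hold with $\beta=0$, and let $2r_N\le b\to0$. Then
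$$
\widehat\psi_1-\bar\psi=O_P(b^2)+o_P(N^{-1/2}),\qquad \widehat V\to_PV_0.
$$

Taking $u_0=0$ and $b=2r_N=o(N^{-1/4})$ in Example 2.1 recovers Theorem 1 of Semenova (2023). The next theorem is the main result.

**Theorem 2 (Oracle property with a slow first stage).** Let Assumptions 4.1–4.4 hold with $\beta>0$ and the tuning (3.1), where $\tau$ satisfies (4.1). Then
$$
\widehat\psi_2-\bar\psi=O_P\big(N^{-(2+\beta)/\tau}\log^JN\big)+o_P(N^{-1/2}).
$$
If $\kappa<\kappa^*(\beta)$, some $\tau<4+2\beta$ satisfies (4.1). For any such $\tau$,
$$
\sqrt N(\widehat\psi_2-\bar\psi)\to_P0,\qquad \sqrt N(\widehat\psi_2-\psi_0)\Rightarrow N(0,V_0),\qquad \widehat V\to_PV_0.
$$

The threshold cannot be improved, even with two constraints and no ties. Let $\mathcal P$ be the set of laws of $(X,R)$ in the Hölder model such that $R\in\{-1,1\}$ and $\nu_0(X)$ has a density on $[-\frac1{32},\frac1{32}]$ with Hölder-$\beta$ norm at most $C_0$. Take $\Phi(v)=\min(v,0)$, as in Example 2.2.

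**Theorem 3 (Sharpness).** Let $s,\beta>0$ and $\kappa=p/s$, and let $C_0$ be large enough given $(s,p,\beta)$. Put
$$
\gamma=\min\{1/2,\ (2+\beta)/\tau^*\}.
$$

(A) For every $\epsilon>0$,
$$
\liminf_{N\to\infty}\ \inf_{\widehat\psi}\ \sup_{P\in\mathcal P}P\big(|\widehat\psi-\psi_0|>N^{-\gamma-\epsilon}\big)\ge\tfrac12,
$$
even if the estimator is given the law of $X$. Moreover, $\gamma<1/2$ exactly when $\kappa>\kappa^*(\beta)$.

(B) Suppose that $\kappa\le4$ or that the law of $X$ is given. For every $\epsilon>0$, some estimator satisfies $\sup_{P\in\mathcal P}P(|\widehat\psi-\psi_0|>N^{-\gamma+\epsilon})\to0$.

(C) Let $\kappa>2$. There is $c>0$ such that, for large $N$, every rule $\widehat t$ learned from $N$ observations has
$$
\int\{\phi(\widehat t(x),\nu_0(x))-\Phi(\nu_0(x))\}\,dP_X(x)\ge cN^{-2/(2+\kappa)}
$$
with probability at least $1/8$, under some $P\in\mathcal P$ for which $\nu_0(X)$ is uniformly distributed.

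The integral in (C) is the conditional bias of the uncorrected envelope score, and it is nonnegative in every fold. Some correction is therefore necessary throughout the range $2<\kappa<\kappa^*(\beta)$.

**Remark 4.1 (Shape of the threshold).** The $q$-th candidate for $\kappa^*$ in (1.2) is at least $2+2\beta$ exactly when $q/(q-1)\ge2\beta(1+\beta)$. Hence $\kappa^*=2+2\beta$ for $\beta\le(\sqrt3-1)/2$. For larger $\beta$ the infimum is attained at a finite $q$, which diverges as $\beta$ decreases to $(\sqrt3-1)/2$. The threshold thus has infinitely many regimes. For $\beta\ge1$ it equals $4-2/(2+\beta)$.

| $\beta$ | $\to0$ | $1/3$ | $1/2$ | $1$ | $2$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| Binding $q$ | $\infty$ | $\infty$ | $6$ | $2$ | $2$ | $2$ |
| $\kappa^*(\beta)$ | $2$ | $8/3$ | $192/65$ | $10/3$ | $7/2$ | $4$ |
| Rate exponent $1/(2+\kappa^*)$ | $1/4$ | $3/14$ | $65/322$ | $3/16$ | $2/11$ | $1/6$ |

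**Remark 4.2 (Scope).** The corrected score is tuned with a lower bound on $\beta$ and an upper bound on $\kappa$. The boundary case $\kappa=\kappa^*(\beta)$, data-driven tuning and finite-sample performance are not studied here.

## 5 Applications

### 5.1 Roy model

With a finitely supported instrument $Z$, the bound is $\mathbb E\min_z\nu_{0z}(X)$, where $\nu_{0z}(x)=\Pr(DY=1\mid Z=z,X=x)$. Use the signals
$$
R_z=g_z(X)+\frac{1\{Z=z\}}{\mu_z(X)}\{DY-g_z(X)\},\qquad \xi=(g,\mu),
$$
where $g$ estimates $\nu_0$ and $\mu$ estimates the instrument propensity. Suppose the true and fitted propensities are bounded away from zero. Assumption 4.1 then holds if both fits are uniformly consistent and the product of their errors is $o(N^{-1/2})$. The product condition is automatic when the propensity is known.

Since $\min_zv_z=v_1+\min_z(v_z-v_1)$, Lemma 4.1(2) needs to be applied only to the contrasts $(\nu_{0z}-\nu_{01})_{z\ne1}$.

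### 5.2 Horowitz–Manski–Lee bounds with a discrete outcome

Let $S$ indicate selection. Let the propensity score $\mu(X)$ be known and bounded away from zero and one. By Semenova (2023, Section 5.2), the numerator of the upper bound has the form (1.1) with
$$
R=\Big(\frac{(1-D)S}{1-\mu(X)},\ \Big(\frac{DS\,1\{Y=y\}}{\mu(X)}\Big)_y\Big),\qquad \phi(t,v)=tv_*+\sum_y(y-t)_+v_y .
$$
Here $v_*$ is the first coordinate, and $t$ and $y$ range over the support of $Y$. Assumption 4.1 holds with $B_N=\Lambda_N=0$.

**Corollary 5.1.** Consider either application in the Hölder model, under the conditions just stated. Suppose that $\nu_0(X)$, or its vector of contrasts in Section 5.1, has a compactly supported Lipschitz density. If $s>3p/10$, the corrected envelope score with local polynomial learners has the oracle property.

This is Theorem 2 with $\beta=1$, combined with Lemmas 4.1 and 4.2. By comparison, a first stage faster than $N^{-1/4}$ requires $s>p/2$.

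## Appendix A. Proofs

**Notation.** The constants $c,C$ may change from line to line. In the upper bounds they depend only on the constants in the assumptions and the tuning. As the number of folds is fixed, I treat one fold and condition on its training sample, within the event on which the assumptions hold. Write $\mathbb E_n$ for the average over that fold, $a_0(x)=a_{t_0(x)}$, and $\phi_x(v)=\phi(t_0(x),v)$.

**Auxiliary Statements.** Define
$$
\Omega(x)=\max_{u\in\mathcal C_b}(\phi_x-\Phi)(\nu_0(x)+u).
$$

**Lemma A.1.** Under Assumption 4.3, $0\le\Omega\le Cb$ and $\mathbb E\Omega(X)\le Cb^2$. Consequently, $\mathbb E\Omega^2(X)\le Cb^3$. If $\|v-\nu_0(x)\|\le b/2$, then for every multi-index $\alpha$,
$$
|\partial^\alpha(\Phi_b-\phi_x)(v)|\le C_\alpha b^{-|\alpha|}\Omega(x).\tag{A.1}
$$

*Proof.* The function $\phi_x-\Phi$ is nonnegative, convex and Lipschitz, and it vanishes at $\nu_0(x)$. This gives $0\le\Omega\le Cb$.

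The directional derivative $\Phi'(v;u)$ is the minimum of $a_t'u$ over the minimizers $t$ at $v$. Hence $\Phi'(\nu_0(x);u)\le a_0(x)'u$, with equality at $u=u_0$. By dominated convergence and Assumption 4.3,
$$
\mathbb E\Phi'(\nu_0(X);u)=\nabla Q(0)'u\qquad\text{for }u\in\mathcal C_1.
$$
The linear function $(\mathbb Ea_0-\nabla Q(0))'u$ is therefore nonnegative on $\mathcal C_1$ and zero at its center. So $\mathbb Ea_0=\nabla Q(0)$.

It follows that, for $u\in\mathcal C_b$,
$$
\mathbb E(\phi_X-\Phi)(\nu_0(X)+u)=\nabla Q(0)'u-G(u)+G(0)\le Cb^2.
$$
The maximum of a nonnegative convex function on a cube is at most the sum of its values at the vertices. Thus $\mathbb E\Omega\le Cb^2$.

Finally, $\mathcal K$ reproduces affine functions, so
$$
(\Phi_b-\phi_x)(v)=b^{-d}\int\mathcal K\big((v'-v)/b\big)\,(\Phi-\phi_x)(v')\,dv'.
$$
The integrand is supported in $\nu_0(x)+\mathcal C_b$. Differentiating the kernel gives (A.1). ∎

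### A.1 Proofs for Section 4.3

**Proof of Theorem 1.**

*Step 1 (The selected constraint).* Fix $x$, and put $\widehat v=\widehat\nu(x)+bu_0$ and $\widehat a=a_{\widehat t(x)}$. The affine function $\phi(\widehat t(x),\cdot)-\phi_x$ is nonpositive at $\widehat v$. It is at least $\Phi-\phi_x\ge-\Omega(x)$ on $\widehat v+[-b/2,b/2]^d$. These two facts bound its slope, and hence its value at $\nu_0(x)$:
$$
\|\widehat a-a_0\|_1\le2\Omega/b,\qquad 0\le\phi(\widehat t,\nu_0)-\phi(t_0,\nu_0)\le\|\widehat a-a_0\|_1\,\|\widehat v-\nu_0\|\le C\Omega.
$$

*Step 2 (The score).* The difference $\rho(W,\widehat t,\widehat\xi)-\rho(W,t_0,\xi_0)$ equals
$$
\{\phi(\widehat t,\nu_0)-\phi(t_0,\nu_0)\}+(\widehat a-a_0)'\{R(W,\xi_0)-\nu_0\}+\widehat a'\{R(W,\widehat\xi)-R(W,\xi_0)\}.
$$
By Step 1 and Lemma A.1, its mean is $O(b^2+B_N)$ and its second moment is $O(b+\Lambda_N)=o(1)$. Chebyshev's inequality gives the first claim. The sample second moment of the difference is also $o_P(1)$. So $\widehat V$ has the same limit as the sample variance of the oracle score. ∎

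**Proof of Theorem 2.** Step 1 treats the linear part of (3.2), and Step 2 bounds the bias. Steps 3 and 4 bound the variance of the correction. Take $N$ large enough that $r_N\le b/2$.

*Step 1 (Linear part).* The first two terms of (3.2), minus the oracle score, equal
$$
(\Phi_b-\phi_X)(\widehat\nu)+\{\nabla\Phi_b(\widehat\nu)-a_0\}'\{R(W,\widehat\xi)-\widehat\nu\}+a_0'\{R(W,\widehat\xi)-R(W,\xi_0)\}.
$$
By (A.1), this has second moment $O(b+\Lambda_N)$. Its centered sample mean is therefore $o_P(N^{-1/2})$.

*Step 2 (Bias).* For $j\ge2$, Lemma A.1 gives
$$
\mathbb E\|\nabla^j\Phi_b(\widehat\nu)\|\le Cb^{2-j},\qquad \mathbb E\|\nabla^j\Phi_b(\widehat\nu)\|^2\le Cb^{3-2j}.\tag{A.2}
$$
All ratios $z_\ell/b$ are below one, and $(z_L/b)^2<b^\beta$. A retained tuple therefore contains the level $L$ at most once. Its factors are then independent given $X$, where the auxiliary samples are treated as random.

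Put $e=\nu_0-\widehat\nu$. Let $\mu_{i,\ell}(x)=\mathbb E[\Delta_{i,\ell}\mid X=x]$ for $\ell<L$, and $\mu_{i,L}=e-\sum_{\ell<L}\mu_{i,\ell}$. Assumptions 4.1, 4.2 and 4.4(1) give
$$
\|\mu_{i,\ell}\|\le Cz_\ell\quad(\ell\le L),\qquad \|\mathbb E[\Delta_{i,L}\mid X]-\mu_{i,L}\|\le B_N.
$$
The mean of (3.2) is now reduced to $\psi_0$ in four moves.

- Replace each $\Delta_{i,\ell}$ by $\mu_{i,\ell}$, and $R-\widehat\nu$ by $e$. By independence and (A.2), the mean changes by at most $CB_N(1+bL^J)=O(B_N)$.
- Add the omitted tuples. Each contributes at most $Cb^2\prod_i(z_{\ell_i}/b)\le Cb^{2+\beta}$, and there are $O(L^J)$ of them. By multilinearity, the result is $\mathbb E\sum_{j=0}^J\nabla^j\Phi_b(\widehat\nu)[e,\dots,e]/j!$.
- By Taylor's theorem and (A.1), this differs from $\mathbb E\Phi_b(\nu_0)$ by at most $Cb^2(r_N/b)^{J+1}\le Cb^{2+\beta}$.
- By Assumption 4.3, $\mathbb E\Phi_b(\nu_0)=\int\mathcal K(u)G(bu)\,du=\psi_0+O(b^{2+\beta})$.

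The total bias is $O(B_N+b^{2+\beta}L^J)$.

*Step 3 (Variance of one term).* In coordinates, the correction is a sum of $O(L^J)$ terms of the form
$$
T=\mathbb E_n\Big[h(X)\prod_{i=1}^jZ_i\Big].
$$
Here $Z_i$ is a coordinate of $\Delta_{i,\ell_i}$, the tuple is retained, and $\mathbb Eh^2\le Cb^{3-2j}$. Let $i_0$ be an index with the largest level, and put $M_i=z_{\ell_i}^2+z_{\ell_i}^{-\kappa}/N$. I claim that
$$
\operatorname{Var}T\le CN^{-1}b^{3-2j}\prod_{i\ne i_0}M_i.\tag{A.3}
$$

First consider the variance given the auxiliary samples. For $i\ne i_0$, Assumption 4.4 gives $\mathbb E[Z_i^2\mid X]\le CM_i$. Since $\tau>\kappa(1+\beta/2)$, all the learners have bounded second moments, so $\mathbb E[Z_{i_0}^2\mid X]\le C$. By conditional independence, the expected conditional variance of $T$ obeys (A.3).

Next consider the mean of $T$ given the auxiliary samples. It equals
$$
U=\int h\prod_i(m_i+\zeta_i)\,dP_X,\qquad m_i(x)=\mathbb E[Z_i\mid X=x].
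$$
The $\zeta_i$ are independent centered random functions, each a signed sum of at most two centered learners. Thus each satisfies Assumption 4.4(3), and $\mathbb E\zeta_i^2(x)\le CM_i$. Also $|m_i|\le Cz_{\ell_i}$, because $\tau>3+2\beta$ implies $B_N=o(z_L)$.

Expand the product. This writes $U-\mathbb EU$ as a sum over the nonempty sets $S$ of indices that contribute a factor $\zeta_i$. For each $S$, choose $i_1\in S$, taking $i_1=i_0$ if possible. Condition on the other auxiliary samples and apply Assumption 4.4(3) to $\zeta_{i_1}$. The second moment of the term for $S$ is at most
$$
CN^{-1}\,\mathbb Eh^2\prod_{i\in S\setminus\{i_1\}}M_i\prod_{i\notin S}z_{\ell_i}^2.
$$
If $i_1=i_0$, this obeys (A.3). Otherwise $i_0\notin S$, and it does so because $z_{\ell_{i_0}}^2\le z_{\ell_{i_1}}^2\le M_{i_1}$. This proves (A.3).

*Step 4 (Exponents).* Write $z_{\ell_i}=b^{1+y_i}$. Then $y_i>0$, $\sum_iy_i\le\beta$, and $y_{i_0}$ is the largest. Since $N^{-1}=b^\tau$,
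$$
M_i\le2b^2\max\{1,\ b^{\tau-2-\kappa(1+y_i)}\}.
$$
Suppose the second entry is the larger one for exactly $q-1$ indices $i\ne i_0$, where $q\ge1$. Their $y_i$ sum to at most $\beta(q-1)/q$, because none exceeds $y_{i_0}$. Hence $\operatorname{Var}T\le Cb^E$, where
$$
E=\tau+1+(q-1)\{\tau-2-\kappa(1+\beta/q)\}=q(\tau-\tau_q)+4+2\beta\ge4+2\beta.
$$
The correction thus has standard deviation $O(b^{2+\beta}L^J)$. Together with Steps 1 and 2, this proves the first claim.

*Step 5 (Threshold).* Note that $\tau_1=3+2\beta$. For $q\ge2$, the inequality $\tau_q<4+2\beta$ says precisely that $\kappa$ is below the $q$-th candidate in (1.2).

Let $\kappa<\kappa^*(\beta)$. Then this inequality holds for every $q$. It also holds in the limit $q\to\infty$, since $\kappa^*\le2+2\beta$. So $\tau^*<4+2\beta$. In addition, $\kappa<4$ gives $\kappa(1+\beta/2)<4+2\beta$. The required $\tau$ therefore exists. The central limit theorem for $\bar\psi$ and the variance statement of Theorem 1 complete the proof. ∎

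**Proof of Theorem 3(A).** Step 5 above also shows that $\tau^*>4+2\beta$ exactly when $\kappa>\kappa^*(\beta)$.

If $\gamma=1/2$, take $X$ uniform on $[0,1]^p$. Compare $\nu_0(x)=(x_1-\frac12)/8$ with the same function plus $N^{-1/2-\epsilon/2}$. The two sample laws merge in total variation, while the targets differ by order $N^{-1/2-\epsilon/2}$. This proves the claim in that case.

Now let $\gamma<1/2$, so that $\kappa>2$. Fix $q\ge2$ and $0<\tau<\tau_q$ with $(2+\beta)/\tau<\gamma+\epsilon$. I construct two indistinguishable priors on $\mathcal P$. Under each of them, the distribution of $\nu_0(X)$ is nonrandom.

*Step 1 (Cells).* For a small constant $c_1>0$, which may depend on $q$, put
$$
b=N^{-1/\tau},\qquad\lambda=c_1b^{\beta/q},\qquad w=(2b)^{1/p}/q,\qquad\delta\sim b^{(1+\beta/q)/s}.
$$
Since $\kappa>2$, we have $w/\delta\to\infty$, and this ratio can be taken to be an integer.

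The *blocks* are $2wi+[0,w]^p$ for $i\in\{0,\dots,2q-1\}^p$. Block $i$ contains the *cells*
$$
2wi+\delta k+[0,\delta/2]^p,\qquad k\in\{0,\dots,w/\delta-1\}^p.
$$
The cells have total volume $2b$. Write $i_1=2l+\iota$, with $l\in\{0,\dots,q-1\}$ and $\iota\in\{0,1\}$. A *group* consists of $q$ cells whose labels differ only in $l$. On block $i$, define
$$
y(x)=2(x_1-2wi_1+\iota\delta/2)/w-1.
$$
This function has the same distribution on all cells of a group. For each $l$, it maps Lebesgue measure on the cells labelled $l$ to $(b/q)\,dy$ on $[-1,1]$.

Fix $A\in C_c^\infty(-1,1)$ with $A(y)=1-y$ for $|y|\le1/2$. The two priors are indexed by $\vartheta\in\{0,\pi/q\}$. For each group, independently draw $U$ uniformly from $\{0,\dots,q-1\}$. On the cells of that group, set
$$
\nu_0=b\{y+\lambda\theta_lA(y)\},\qquad\theta_l=\cos\{\vartheta+2\pi(l+U)/q\}.
$$
Give $X$ density one on the cells.

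A product of fewer than $q$ of the $\theta_l$ is a trigonometric polynomial of degree below $q$ in $\vartheta+2\pi U/q$. Its mean is its constant coefficient, and so does not depend on $\vartheta$. In particular, $\mathbb E\theta_l=0$. In contrast, $\mathbb E\theta_l^q$ differs between the two priors by $2^{2-q}$.

*Step 2 (Distribution of $\nu_0$ on the cells).* For small $|a|$, the map $y\mapsto y+aA(y)$ is a diffeomorphism of $[-1,1]$. It sends Lebesgue measure to the density $1_{[-1,1]}+H(\cdot,a)$. Here $H$ is smooth in both arguments, vanishes outside $[-1,1]$, and satisfies $H(\cdot,0)=0$.

The draw $U$ only permutes the $\theta_l$ within a group. For every draw, the cells therefore contribute the following density to the law of $\nu_0(X)$:
$$
g_\vartheta(v)=1_{[-b,b]}(v)+\frac1q\sum_{l=0}^{q-1}H\big(v/b,\ \lambda\cos(\vartheta+2\pi l/q)\big).
$$
For small $c_1$, $0\le g_\vartheta\le2$. Expand $H$ in its second argument. Terms of order below $q$ cancel in $g_{\pi/q}-g_0$, so the $j$-th derivative of this difference is $O(\lambda^qb^{-j})$ for every $j$. Its Hölder-$\beta$ norm is thus $O(c_1^q)$, and is at most one for small $c_1$.

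*Step 3 (Completing the model).* Let $|x|$ denote the Euclidean norm, and put $\varrho=8\sqrt p\,qw$. All blocks lie in $\{|x|\le\varrho/2\}$. Add two regions, which are the same under both priors.

- On the shell $\varrho\le|x|\le1$, set $\nu_0=|x|^p/16$. Give $X$ the density $1/(16\omega_p)$ there, where $\omega_p$ is the volume of the unit ball. The shell contributes the density $\bar g=1_{[\varrho^p/16,\,1/16]}$ to the law of $\nu_0(X)$.
- On the box $[2,3]\times[0,1]^{p-1}$, set $\nu_0=(x_1-\frac52)/8$. Give $X$ the density $1-(g_0+\bar g)(\nu_0(x))/8$, which lies in $[\frac58,1]$. The box contributes the density $8-g_0-\bar g$ on $[-\frac1{16},\frac1{16}]$.

The total mass is one. For $\vartheta=0$, the variable $\nu_0(X)$ is exactly uniform on $[-\frac1{16},\frac1{16}]$. For $\vartheta=\pi/q$, its density there is $8+g_{\pi/q}-g_0$. Let $R\in\{-1,1\}$ have conditional mean $\nu_0(X)$.

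To check smoothness, extend $by$ from each block with a smooth cutoff at scale $w$. Extend $b\lambda\theta_lA(y)$ from each cell with a cutoff at scale $\delta$. Within each family the supports can be taken disjoint. The two Hölder-$s$ norms are $O(bw^{-s})=o(1)$ and $O(b\lambda\delta^{-s})=O(c_1)$. Cut off $|x|^p/16$ between the radii $\varrho/2$ and $\varrho$; its norm stays bounded because $p>s$. Fixed cutoffs handle the outer edge of the shell and the box.

To check the lower bound on $\Pr(\|X-x\|\le h)$, take $x$ in a cell. Cells fill a fraction $2^{-p}$ of each block, and blocks fill a fraction $2^{-p}$ of $[0,4qw]^p$, both periodically. This gives the bound for $h\le4\varrho$, and the shell gives it for larger $h$. For $x$ in the shell or the box it is immediate. Hence, for large $N$, all these laws belong to $\mathcal P$, with $C_0$ independent of $q$.

*Step 4 (Separation).* Let $F(a)=\int_{-1}^1\min\{0,y+aA(y)\}\,dy$. For small $|a|$, the only zero of $y+aA(y)$ is $y_a=-a/(1-a)$. Therefore
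$$
F'(a)=\int_{-1}^{y_a}A(y)\,dy,\qquad F''(a)=-(1-a)^{-3}.
$$
In particular, $F^{(q)}(0)\ne0$. Under prior $\vartheta$, the target equals a common constant plus
$$
\frac{b^2}q\sum_{l=0}^{q-1}F\big(\lambda\cos(\vartheta+2\pi l/q)\big).
$$
The two values differ by $b^2\lambda^q\{2^{2-q}|F^{(q)}(0)|/q!+O(\lambda)\}$, which is of exact order $b^{2+\beta}$.

*Step 5 (Indistinguishability).* Condition on the covariates, whose law is the same under both priors. The groups are then independent. Consider a group containing $k$ observations, with values $y_i=y(X_i)$ and labels $l_i$. Relative to the law with regression function $by$, its mixture likelihood is
$$
\bar L_\vartheta=\mathbb E_U\prod_{i=1}^k(1+\theta_{l_i}e_i),\qquad e_i=\frac{b\lambda A(y_i)R_i}{1+by_iR_i}.
$$
Under the reference law, the $e_i$ are independent, centered and bounded by $\sigma=Cb\lambda\le1/2$.

Jensen's inequality, the bound $\log(1+a)\ge a-a^2$ and $\mathbb E\theta_l=0$ give $\bar L_0\ge e^{-k\sigma^2}$. Products of the $e_i$ over distinct index sets are orthogonal. By Step 1, products of fewer than $q$ factors cancel in $\bar L_{\pi/q}-\bar L_0$. The chi-square divergence for the group is thus at most
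$$
4e^{k\sigma^2}\sum_{j\ge q}\binom kj\sigma^{2j}\le4\binom kq\sigma^{2q}e^{2k\sigma^2}.
$$

There are $M\asymp b\delta^{-p}$ groups, each of probability $\pi_*\asymp\delta^p$. The choice of $b$, $\lambda$ and $\delta$ gives
$$
M(N\pi_*\sigma^2)^q\asymp(Nb^{\tau_q})^q\to0,
$$
and in particular $N\pi_*\sigma^2\to0$. The count $k$ is binomial, so
$$
\mathbb E\Big[\binom kqa^k\Big]=\binom Nq(\pi_*a)^q(1-\pi_*+\pi_*a)^{N-q}.
$$
With $a=e^{2\sigma^2}$, the expected divergence for one group is at most $C(N\pi_*\sigma^2)^q$.

Squared Hellinger distance is bounded by chi-square divergence and is subadditive over independent groups. It therefore tends to zero for the two mixtures. By Step 4, an estimator accurate to $N^{-\gamma-\epsilon}=o(b^{2+\beta})$ would distinguish them. This proves (A). ∎

**Proof of Theorem 3(B).** The bounds in Theorem 2 and Lemma 4.2 are uniform over $\mathcal P$, with $B_N=\Lambda_N=0$. Assumption 4.3 holds uniformly by Lemma 4.1(3), and $\bar\psi-\psi_0=O_P(N^{-1/2})$ uniformly. Take $\tau$ slightly above $\max(\tau^*,4+2\beta)$ and $\eta$ small. If $\kappa\le4$, then (4.1) holds and the claim follows.

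If $P_X$ is given, make three changes. Use the known-design learners from Step 4 of the proof of Lemma 4.2. Let $L$ be the first level with $z_L<b^{1+\beta}$, so that no retained tuple contains $L$. Integrate the terms $j\ge2$ of (3.2) against $P_X$ instead of averaging them over the fold.

Steps 1, 2 and 4 in the proof of Theorem 2 are unchanged. In Step 3 only the variance of $U$ remains, and its bound did not use $\tau>\kappa(1+\beta/2)$. The construction of $\widehat\nu$ does not use that inequality either. The same rate follows. ∎

**Proof of Theorem 3(C).** Use Steps 1–3 of part (A) with
$$
q=2,\qquad \vartheta=0,\qquad \lambda=c_1,\qquad \delta\sim b^{1/s},\qquad b=c_2N^{-1/(2+\kappa)}.
$$
Every resulting law lies in $\mathcal P$ and makes $\nu_0(X)$ uniform.

Let $\mathcal X_0$ be the part of the cells on which $|y|\le c_1/4$. It has probability $c_1b/2$. On this set, $\nu_0$ has the sign of $\theta_l=\pm1$, and $|\nu_0|\ge c_1b/2$.

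Changing $U$ in one group changes the sample law by at most $CN\delta^pb^2\le Cc_2^{2+\kappa}$ in squared Hellinger distance. Take $c_2$ small. Then, averaged over the prior, any rule selects the wrong constraint at each $x\in\mathcal X_0$ with probability at least $1/4$. The misclassified fraction of $\mathcal X_0$ is therefore at least $1/8$ with probability at least $1/8$. On that event, the integral in (C) is at least $c_1^2b^2/32$. ∎

### A.2 Proofs for Section 4.2

**Proof of Lemma 4.1.**

*Case 1.* Take $Q(u)=\mathbb E[a_0]'u$ and let $u\in\mathcal C_b$. Among the minimizing coordinates of $\nu_0(X)$, the coordinate $t_0(X)$ receives the smallest shift. Hence $\Phi(\nu_0+u)=\Phi(\nu_0)+a_0'u$, unless some positive gap is at most $Cb$. That event has probability $O(b^{1+\beta})$, and the error on it is $O(b)$.

*Case 2.* The second distributional derivatives of the concave function $\Phi$ are locally finite signed measures $\mu_{ij}$. If $g$ is the density of $\nu_0(X)$, then
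$$
G(u)=\int\Phi(v)g(v-u)\,dv,\qquad \partial_{ij}G(u)=\int g(v-u)\,\mu_{ij}(dv).
$$
Since $g$ has compact support, the second derivatives of $G$ are Hölder-$\beta$ on bounded sets. Taylor's theorem gives the expansion.

*Case 3.* For $u\ge0$,
$$
G(u)-G(0)=\int_0^u\Pr(\nu_0(X)<-y)\,dy.
$$
Thus $G''(u)=-g(-u)$ on $(0,c)$, where $g$ is the density. A one-sided Taylor expansion gives the claim on $\mathcal C_b=[0,2b]$ for $2b<c$. For larger $b\le1$, it follows because $G$ is Lipschitz. ∎

**Proof of Lemma 4.2.** Condition on $\widehat\xi$ and consider one coordinate of the signal.

*Step 1 (The learner).* From a sample of size $n\asymp N$, use a Poisson number of observations with mean $n/2$, truncated at $n$. Truncation has exponentially small probability, and the learner below is bounded. It can therefore be ignored in all moment bounds. The observations falling in disjoint sets are then independent.

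Let $P(\cdot)$ be the vector of monomials of degree below $s$. For $x$ in the support, define
$$
\widehat\Gamma(x)=\frac1{N\delta^p}\sum_i(PP')\Big(\frac{X_i-x}\delta\Big)1\{\|X_i-x\|\le\delta\}.
$$
The rescaled covariate measure on $[-1,1]^p$ has density at most $C_0$ and mass at least $1/C_0$. By compactness, the volume of $\{|a'P|\le\epsilon\}$ in this cube tends to zero with $\epsilon$, uniformly over unit vectors $a$. So the eigenvalues of $\mathbb E\widehat\Gamma(x)$ are bounded away from zero and infinity.

By Bernstein's inequality, the eigenvalues of $\widehat\Gamma(x)$ lie in a fixed interval $[c,C]$, except with probability $Ce^{-cN\delta^p}$. When they do, let $\widetilde\nu(x)$ be the local least squares fit of $R(W,\widehat\xi)$. Otherwise set it to zero.

The least squares weights reproduce polynomials of degree below $s$, are bounded by $C/(N\delta^p)$, and have absolute sum at most $C$. Given the covariates, the bias is thus $O(\delta^s+B_N)$ and the variance is $O(1/(N\delta^p))$.

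*Step 2 (Assumption 4.4).* Take $\delta=\min\{z^{1/s},N^{-1/(2s+p)}\}$. By (4.1), $N\delta^p$ grows polynomially and $B_N\le z$. This gives condition 1.

Since $\delta^{2s}\le1/(N\delta^p)$, the mean squared error is at most $C/(N\delta^p)\le C(z^2+z^{-\kappa}/N)$. This gives condition 2.

Fits at points more than $2\delta$ apart are independent. Hence
$$
\operatorname{Var}\int h\widetilde\nu\,dP_X\le\frac C{N\delta^p}\iint_{\|x-x'\|\le2\delta}\frac{h^2(x)+h^2(x')}2\,dP_X(x)\,dP_X(x')\le\frac CN\int h^2\,dP_X,
$$
which is condition 3.

*Step 3 (Assumption 4.2).* On the second half of the training sample, take $\delta=N^{-1/(2s+p)}$. Compute the fit on an $N^{-1/\min(s,1)}$-net of the support, which has polynomially many points. Extend it by the nearest net point. To avoid knowing the support, one may use a grid of this mesh in $[-3,3]^p$, since Step 1 also applies to grid points within $\delta/2$ of the support.

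Hoeffding's inequality given the covariates, together with a union bound, gives a uniform error of at most $CN^{-1/(2+\kappa)}\sqrt{\log N}$ with probability tending to one. This is eventually below $r_N=N^{-(1+\eta)/\tau}$.

*Step 4 (Known design, for Theorem 3(B)).* Suppose $P_X$ is given and $B_N=0$. Take $\delta=z^{1/s}$, and use all $n$ observations with the population Gram matrix. The fit is $n^{-1}\sum_iK_\delta(x,X_i)R_i$. The kernel $K_\delta$ reproduces polynomials of degree below $s$ under $P_X$ and satisfies
$$
|K_\delta(x,x')|\le C\delta^{-p}1\{\|x-x'\|\le\delta\}.
$$
The bias is $O(z)$, and the variance is $O(z^{-\kappa}/N)$. By the Cauchy–Schwarz inequality, $K_\delta$ is a bounded operator on $L^2(P_X)$, uniformly in $\delta$. So conditions 1–3 hold for every $z\in(0,1]$. ∎

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35.

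Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, 23.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Chen, X., Chen, Z. and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.

Chernozhukov, V. and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS*.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24.

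Khandamiryan, G. and Semenova, V. (2026). Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Levis, A. W., Bonvini, M., Zeng, Z., Keele, L. and Kennedy, E. H. (2023). Covariate-assisted bounds on causal effects with instrumental variables. arXiv preprint.

Levy, J. and van der Laan, M. (2018). Kernel smoothing of the treatment effect CDF. arXiv preprint.

Luedtke, A. and van der Laan, M. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

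Semenova, V. (2023). Debiased machine learning of aggregated intersection bounds and other causal parameters. arXiv:2303.00982.

Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging: inference of the mean outcome under optimal treatment regimes. *Journal of Machine Learning Research*, 21.

Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, April 2026 version.
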